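# Sharp Limits on Polynomial-Time Sample Allocation for Approximate Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the sample allocation problem for approximate control variate (ACV) estimators can be solved in polynomial time, in the worst case and with known covariances and costs. Let $M$ be the number of low-fidelity models and $W$ the ratio of the high-fidelity cost to the smallest cost. A simple rule always comes within a factor $16\sqrt{MW}$ of the least possible variance, given a budget of at least two high-fidelity runs. We show that this guarantee is essentially the best possible. Unless P = NP, no polynomial-time method that returns an ACV estimator, whatever sample sets it uses, always comes within $M^cW^{1/2-\varepsilon}$ of the best ACV-MF estimator, for any constants $c,\varepsilon>0$. This holds even for polynomially conditioned covariance matrices. Unless NP ⊆ BPP, the best factor on ensembles with $W\le M^a$ is $M^{(1+a)/2}$ up to a factor $M^\varepsilon$, for every rational $a\ge1$. The results extend to estimators that use any fixed number $s\ge2$ of sample means per model, where the threshold becomes $M^{1-1/s}W^{1/s}$.

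## 1. Introduction

Monte Carlo (MC) estimates of the mean of an expensive simulation can be improved by also running cheaper, correlated models. Multilevel [9] and multifidelity Monte Carlo (MFMC) [15] do this recursively, and their sample sizes have closed forms.

Gorodetsky, Geraci, Eldred and Jakeman [10] placed these methods in the approximate control variate (ACV) framework, where each low-fidelity model contributes a weighted difference of two sample means. They showed that the recursive schemes cannot beat a single control variate with known mean. They then designed estimators (ACV-IS, ACV-MF and ACV-KL) that can. The price is a numerical optimization over sample sizes, which they found unreliable for ACV-MF. They left robust allocation as future work, and conjectured that other formulations, probably involving model selection, could capture more of the available variance reduction.

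Later work enlarged the search space. Bomarito et al. [5] optimize over parametric families of sample sets. Schaden and Ullmann [16, 17] introduced multilevel best linear unbiased estimators and observed numerically that they can outperform ACV estimators. Grouped ACV estimators [11] allow arbitrary weights. Croci, Willcox and Wright [6] describe the general selection and allocation problem as an NP-hard mixed-integer program, and give a semidefinite formulation with one variable per group of models. We know of no earlier work that determines how closely the best ACV allocation can be approximated efficiently.

In this paper we answer that question in terms of the number $M$ of low-fidelity models and the cost ratio $W$. The contributions are:

1. A lower bound that covers every choice of sample sets and weights in the ACV framework;
2. An allocation rule that matches this bound; and
3. An extension of both to estimators with any fixed number $s$ of sample means per model, ACV being the case $s=2$.

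They rest on three theorems.

- Theorem 2.5: for budgets of at least $s$ high-fidelity runs, a factor $4s^2M^{1-1/s}W^{1/s}$ is attainable in polynomial time.
- Theorem 3.5: unless P = NP, the exponent of $W$ cannot be lowered, whatever power of $M$ is allowed.
- Theorem 3.7: unless NP ⊆ BPP, the guarantee cannot be improved by any power of $M$ on the ensembles with $W\le M^a$, for any rational $a\ge1$.

Selecting a good subset of regressors is known to be hard [2, 7], but the difficulty in Theorem 3.5 has another source. The good allocation there uses every model. Each cheap model must receive one of two sample sizes, and these choices encode a Boolean assignment. The main step is to show that overlapping sets, intermediate sample sizes and arbitrary weights cannot avoid the choice. Theorem 3.7 shows that this loss multiplies with the loss from subset selection.

All statements concern the worst case, with independent inputs, additive costs and a known covariance matrix. The lower bounds are asymptotic, and they do not preclude good allocations for a handful of models.

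The paper is organized as follows. In §2 we define the problem and give the allocation rule. In §3 we construct the hard ensembles and state the lower bounds. Longer proofs are in the appendices.

## 2. A framework for sample allocation

In this section we define the estimators, record two facts about their variance, and derive the allocation rule.

### 2.1. Estimators of order $s$

Let $Q=Q_0$ be the high-fidelity model and $Q_1,\dots,Q_M$ the low-fidelity models. Their means are unknown and their joint covariance matrix $\Sigma$ is positive definite. One evaluation of $Q_i$ costs $w_i\in(0,1]$, with $w_0=1$, and $W=1/\min_iw_i$.

Let $\Omega$ index finitely many independent input samples. For $f:\Omega\to\mathbb R$ and $D\subseteq\Omega$, write $f(D)=\sum_{z\in D}f(z)$ and $\|f\|^2=\sum_zf(z)^2$. A *linear unbiased estimator* has deterministic weights $\beta_i:\Omega\to\mathbb R$ and the form

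$$\tilde Q=\sum_{i=0}^M\sum_{z\in\Omega}\beta_i(z)Q_i(z),\qquad \beta_0(\Omega)=1,\qquad\beta_i(\Omega)=0\quad(i\ge1).$$

Its cost is $\sum_iw_i|\operatorname{supp}\beta_i|$, and its variance is

$$\operatorname{Var}[\tilde Q]=\sum_{z\in\Omega}\operatorname{Var}\Big[\sum_i\beta_i(z)Q_i\Big].\tag{2.1}$$

For a budget $C$, we use the ratio $\gamma=C\operatorname{Var}[\tilde Q]/\operatorname{Var}[Q]$, which compares $\tilde Q$ with MC at that budget.

**Definition 2.1 (Order of an estimator).** A linear unbiased estimator has *order $s$* if its high-fidelity part is a sample mean and each $\beta_i$, $i\ge1$, is a linear combination of at most $s$ indicator functions.

Writing $\hat Q_i(\mathbf z)$ for the sample mean over a set $\mathbf z$, the estimators of order two are

$$\hat Q(\mathbf z)+\sum_{i=1}^M\alpha_i\big(\hat Q_i(\mathbf z_i^1)-\hat Q_i(\mathbf z_i^2)\big)$$

with arbitrary sets and weights. This is exactly the framework of [10], and it includes the families of [5]. Setting $\alpha_i=0$ discards a model at no cost.

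In ACV-MF, $\mathbf z_i^1=\mathbf z$ consists of the first $N$ inputs of one sequence and $\mathbf z_i^2$ of the first $N_i\ge N$. We allow ACV-MF to discard models, and we do not prescribe an ordering of the $N_i$.

**Definition 2.2 (Allocation algorithm).** An *allocation algorithm of order $s$* receives a rational covariance matrix, rational costs and a rational budget $C\ge s$. It returns an estimator of order $s$ and cost at most $C$, as a list of groups of inputs with a size and a rational weight vector for each group. It has *ratio* $R(M,W)$ if its variance is always at most $R(M,W)$ times the infimum over estimators of order $s$ and cost at most $C$.

By (2.1), the variance of the output can be computed in polynomial time. Throughout, $s\ge2$ is fixed, and implied constants may depend on it.

### 2.2. Variance bounds

The first fact is the MFMC variance formula [15], applied to combinations of models. We write $\hat Y(N)$ for the mean of $Y$ over the first $N$ inputs.

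**Lemma 2.3 (Variance of a nested estimator).** Let $N_0\le\dots\le N_r$, and let $Y_1,\dots,Y_r$ be linear combinations of low-fidelity models. Then

$$\tilde Q=\hat Q(N_0)+\sum_{j=1}^r\big(\hat Y_j(N_j)-\hat Y_j(N_{j-1})\big)\tag{2.2}$$

has variance

$$\frac{\operatorname{Var}[Q]}{N_r}+\sum_{j=1}^r\Big(\frac1{N_{j-1}}-\frac1{N_j}\Big)\operatorname{Var}[Q-Y_j].$$

*Proof.* Let $f_j$ equal $1/N_j$ on the first $N_j$ inputs and zero elsewhere. The estimator applies the weights $f_r$ to $Q$ and $f_{j-1}-f_j$ to $Q-Y_j$. Since $\langle f_j,f_l\rangle=1/\max(N_j,N_l)$, these weight vectors are orthogonal and have the stated squared norms. ∎

For $0<t\le1$, let $\gamma^{\rm OCV}(t)$ be the fraction of $\operatorname{Var}[Q]$ left after regressing $Q$ on the models that cost less than $t$. Define

$$\gamma_0=\sup_{0<t\le1}t\,\gamma^{\rm OCV}(t)=\max_{0\le i\le M}w_i\,\gamma^{\rm OCV}(w_i).$$

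Taking $t=1/W$ shows that $\gamma_0\ge1/W$.

**Lemma 2.4 (Maximum variance reduction).** Every linear unbiased estimator of cost at most $C$ has $\gamma\ge\gamma_0$.

*Proof.* Center the models and fix $t$. Let $\Pi$ be the projection in $L^2$ onto the orthogonal complement of the models that cost less than $t$. The variables $U_z=\sum_i\beta_i(z)Q_i$ sum to $Q$, and $\Pi U_z\ne0$ for at most $C/t$ indices $z$. Cauchy–Schwarz and (2.1) give $\operatorname{Var}[\Pi Q]\le(C/t)\operatorname{Var}[\tilde Q]$. ∎

### 2.3. Sample allocation

The rule below uses regression surrogates on nested samples, an idea that goes back at least to Anderson [1].

**Algorithm 1 (Threshold allocation).**

1. Compute $\gamma_0$. If $M\gamma_0\ge1$, return MC with $\lfloor C\rfloor$ samples.
2. Set $\omega=\lceil(M\gamma_0)^{-1/s}\rceil$, $N=\lfloor C/s\rfloor$ and $N_j=N\omega^j$.
3. For $1\le j\le s-1$, let $Y_j$ be the regression of $Q$ on the models that cost less than $t_j=1/(M\omega^j)$.
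4. Return (2.2) with $r=s-1$.

For $s=2$, the output is an ACV-MF estimator in which all selected models share one sample size.

**Theorem 2.5 (Guarantee for threshold allocation).** Algorithm 1 is a polynomial-time allocation algorithm of order $s$. Its variance is at most $4s^2M^{1-1/s}W^{1/s}$ times that of any linear unbiased estimator of cost at most $C$.

*Proof.* In step 1 we have $\gamma\le2\le2\min(M,W)\gamma_0$, and Lemma 2.4 gives the claim.

Otherwise the estimator uses $s$ sample sets, so it has order $s$. Each $Y_j$ costs at most $Mt_jN_j=N$, so the total cost is at most $sN\le C$. Since $\gamma^{\rm OCV}(t_j)\le\gamma_0M\omega^j$ and $\omega^{-s}\le M\gamma_0$, Lemma 2.3 gives

$$\gamma\le\frac CN\big((s-1)\gamma_0M\omega+\omega^{1-s}\big)\le2s^2M\omega\,\gamma_0.$$

Finally, $\omega\le2(M\gamma_0)^{-1/s}\le2(W/M)^{1/s}$. The computation requires only rational linear algebra and an integer root. ∎

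## 3. Limits on sample allocation

In this section we show that no efficient method has a substantially better guarantee than Algorithm 1. We first treat the dependence on $W$, and then the joint dependence on $M$ and $W$.

### 3.1. An ensemble that encodes a Boolean system

We start from a standard consequence of the PCP theorem.

**Proposition 3.1 (Hard Boolean systems).** There is a polynomial-time map from Boolean formulas to systems $Ax=b$ with the following properties. The matrix $A\in\{0,\pm1\}^{m\times n}$ has $m\le n$ and at most five nonzeros per row, and $0\ne b\in\{0,1,2,3\}^m$. A satisfiable formula gives a system with a solution in $\{0,1\}^n$. An unsatisfiable formula gives a system in which every $x\in\{0,1\}^n$ violates more than $m/10$ equations.

*Proof.* By Håstad [13], it is NP-hard to distinguish satisfiable formulas with exactly three variables per clause from those in which at most a fraction $7/8+1/100$ of the clauses can be satisfied. Replace each clause by $\ell_1+\ell_2+\ell_3+y+y'=3$, where the $\ell_i$ are its literals and $y,y'$ are new variables. Boolean values of $y,y'$ solving this equation exist exactly when the clause holds. Negating one variable throughout, if needed, makes $b\ne0$. ∎

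We call the two kinds of system *solvable* and *far from solvable*. Let $a_i$ denote column $i$ of $A$.

**Definition 3.2 (Encoding ensemble).** Let $\omega\ge1$ be an integer and $W=\omega^s$. Take independent centered Gaussian variables $\zeta\sim\mathcal N(0,I_m)$, $\xi_1,\dots,\xi_n$ and $\eta_0,\dots,\eta_{s-1}$ with

$$\operatorname{Var}[\xi_i]=\omega^{-1},\qquad\operatorname{Var}[\eta_0]=W^{-1},\qquad\operatorname{Var}[\eta_l]=\omega^{l-s}\quad(l\ge1).$$

For $0\le j\le s-1$, put $Y_j=b^T\zeta+\eta_j+\dots+\eta_{s-1}$. The ensemble consists of the following models.

| Model | Definition | Cost |
|---|---|---|
| $Q$ | $Y_0$ | $1$ |
| $P_j$, $1\le j\le s-1$ | $Y_j-(s-j)\sum_iX_i$ | $\omega^{-j}$ |
| $X_i$, $1\le i\le n$ | $a_i^T\zeta+\xi_i$ | $1/W$ |

Adding unknown constants to the models changes nothing below. Suppose that an estimator applies the weights $v_0$ to $Q$, $v_j$ to $P_j$ and $u_i$ to $X_i$. Set

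$$p_l=v_0+\dots+v_l,\qquad h=\sum_{j=1}^{s-1}(s-j)v_j.$$

By (2.1), its variance is

$$\Phi(v,u)=\frac{\|p_0\|^2}{W}+\sum_{l=1}^{s-1}\omega^{l-s}\|p_l\|^2+\frac1\omega\sum_{i=1}^n\|u_i-h\|^2+\sum_{e=1}^m\Big\|b_ep_{s-1}+\sum_iA_{ei}(u_i-h)\Big\|^2.\tag{3.1}$$

Note that $1\le\operatorname{Var}[Q]=O(n)$.

**Lemma 3.3 (Variance for a solvable system).** If the system is solvable, some estimator of order $s$ has cost at most $s+n$ and variance $O(n/W)$. For $s=2$, it is an ACV-MF estimator with all weights equal to $-1$.

*Proof.* Let $x$ be a Boolean solution and put

$$Y_s=\sum_ix_iX_i=b^T\zeta+\sum_ix_i\xi_i.$$

For $1\le j\le s-1$ we have $Y_j=P_j+(s-j)\sum_iX_i$. Use (2.2) with $r=s$ and $N_j=\omega^j$. Each model then costs at most one. Since $\operatorname{Var}[Q-Y_j]\le(s+n)\omega^{j-1-s}$ for $1\le j\le s$, Lemma 2.3 gives the variance bound.

Each $P_j$ uses two sample means. The means of $X_i$ over $N_{s-1}$ and $N_s$ inputs have coefficients $1-x_i$ and $x_i$. One of these vanishes, so $X_i$ uses at most $s$ means. For $s=2$, its contribution is $\hat X_i(N_{1+x_i})-\hat X_i(N_0)$. ∎

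The converse must handle arbitrary sample sets. A small variance forces each $u_i$ to take values on $s-1$ widely separated scales. A combination of $s$ indicators then has room for only one smaller nonzero value. The size of the set that carries this value determines a bit $x_i$.

**Lemma 3.4 (Variance for a system far from solvable).** Suppose that the system is far from solvable. Let $B>0$, and let $D_0\subseteq\dots\subseteq D_{s-1}\subseteq\Omega$ satisfy $|D_l|\le B\omega^l$. Assume that

- each $v_j$ is supported in $D_j$, with $v_0(\Omega)=1$ and $v_j(\Omega)=0$ for $j\ge1$;
- each $u_i$ is a combination of at most $s$ indicators, with $u_i(\Omega)=0$.

Then, for any value $W>0$ in (3.1),

$$\Phi(v,u)\ge\frac{\omega^{1-s}}{\kappa\,n^{50}B},$$

where $\kappa$ depends only on $s$.

The proof is in Appendix A.

### 3.2. Dependence on the cost ratio

**Theorem 3.5 (Limit in terms of the cost ratio).** Fix $s\ge2$ and $0<\varepsilon<1/(2s)$. It is NP-hard to distinguish between the following cases:

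1. some estimator of order $s$ within the budget has $\gamma\le W^{-1+\varepsilon}$;
2. every estimator of order $s$ within the budget has $\gamma\ge W^{-1+1/s-\varepsilon}$.

This holds even when $M\le W^\varepsilon$, $W$ is polynomial in $M$, and $\Sigma$ has condition number at most $W^{1+\varepsilon}$.

Unless P = NP, for every $c>0$, no polynomial-time allocation algorithm of order $s$ has ratio $M^cW^{1/s-\varepsilon}$. If $W$ and the condition number are unrestricted, none has ratio $2^{M^c}$. For $s=2$, these conclusions hold even if the algorithm need only compete with the best ACV-MF estimator.

*Proof.* Use Definition 3.2 with $C=s+n$, so that $M=n+s-1$. Given an estimator within the budget, let $D_l$ be the union of the supports of $v_0,\dots,v_l$. Each input in $D_l$ costs at least $\omega^{-l}$, so Lemma 3.4 applies with $B=C$.

The least variance is therefore $O(n\omega^{-s})$ for a solvable system and $\Omega(\omega^{1-s}n^{-51})$ for one that is far from solvable. The quotient of these bounds is $\Omega(W^{1/s}n^{-52})$. An algorithm with a smaller ratio decides satisfiability, because we can compute the variance of its output.

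Taking $\omega=n^g$ for a large constant $g$ gives the two cases and excludes the first ratio. Taking $\omega=2^{M^{\lceil c\rceil+1}}$ excludes the second.

For the condition number, apply (3.1) to a single input. It gives

$$\Phi\ge W^{-1}\Big(\sum_lp_l^2+\sum_i(u_i-h)^2\Big),$$

and $|v|^2+|u|^2$ is at most $O(n)$ times the bracket. The smallest eigenvalue of $\Sigma$ is thus $\Omega(1/(nW))$. Its trace is $O(n)$, so its condition number is $O(n^2W)$. ∎

By Lemma 2.4, case 1 is within $W^\varepsilon$ of the largest reduction that the cost ratio permits. Thus ACV-MF can be nearly ideal on a family of ensembles where an efficient allocation method can guarantee only about the square root of its gain. The theorem also applies to optimization within any ACV family that contains ACV-MF, including ACV-KL.

### 3.3. Dependence on the number of models

To obtain the remaining factor, we hide each $P_j$ in a large group of cheaper models. It can be recovered from a few of them when the formula is satisfiable, and only from very many otherwise. Below, $\|y\|_0$ is the number of nonzero entries of $y$.

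**Lemma 3.6 (A gap for sparse combinations).** Fix $0<\varepsilon<1$. Given a formula and an integer $n$ in unary, a randomized polynomial-time algorithm produces an integer matrix $H$ with $L$ columns, a vector $t\in\mathbb Z^L$, and positive integers $k,K$ with

$$n,k\le L^\varepsilon,\qquad L^{1-\varepsilon}\le K\le L.$$

With probability $1-o(1)$, the following hold.

- If the formula is satisfiable, some $y$ has $Hy=0$, $t^Ty=1$ and $\|y\|_0\le k$.
- Otherwise, $Hy=0$ and $t^Ty\ne0$ imply $\|y\|_0>K$.

Appendix B derives this from the constant gap of Bhattiprolu, Guruswami, Lee and Ren [4]. Closely related problems for codes and lattices have advanced rapidly [8, 19]. We use the lemma as a tool and claim no priority for it.

**Theorem 3.7 (Joint limit in $M$ and $W$).** Fix $s\ge2$, a rational $a\ge1$ and $\varepsilon>0$. Unless NP ⊆ BPP, no polynomial-time allocation algorithm of order $s$ has ratio

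$$M^{1+(a-1)/s-\varepsilon}$$

on all ensembles with $W\le M^a$. For $s=2$, this holds even if the algorithm need only compete with the best ACV-MF estimator.

The proof is in Appendix C. On the same ensembles, Theorem 2.5 gives the ratio $4s^2M^{1+(a-1)/s}$. In contrast to Theorem 3.5, we give no polynomial bound on the condition number here.

### 3.4. Summary and example

The table collects the bounds.

| Estimators | Attained by Algorithm 1 | Impossible unless P = NP | Impossible for $W\le M^a$ unless NP ⊆ BPP |
|---|---|---|---|
| ACV | $16\sqrt{MW}$ | $M^cW^{1/2-\varepsilon}$ | $M^{(1+a)/2-\varepsilon}$ |
| Order $s$ | $4s^2M^{1-1/s}W^{1/s}$ | $M^cW^{1/s-\varepsilon}$ | $M^{1+(a-1)/s-\varepsilon}$ |

To see the role of the order, take Definition 3.2 with $s=2$. Any $x\in[0,1]^n$ with $Ax=b$ gives the estimator

$$\hat Q(1)+\hat P_1(\omega)-\hat P_1(1)+\sum_i\Big((1-x_i)\hat X_i(\omega)+x_i\hat X_i(\omega^2)-\hat X_i(1)\Big).$$

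The computation in Lemma 3.3 shows that its variance is $O(n/W)$. Such an $x$ always exists: give the variables of the formula the value $1/2$ and the added variables the value $3/4$. With three means per model, this ensemble therefore requires no search. With two, matching that performance requires solving an NP-hard problem.

## 4. Conclusion

We have identified $\sqrt{MW}$ as the worst-case approximation threshold for ACV sample allocation, in the sense of Theorems 2.5, 3.5 and 3.7. Better optimization formulations, as proposed in [10], may help greatly on particular ensembles. Under the stated complexity assumptions, their guarantees cannot substantially improve on a rule that selects models by cost and gives them one common sample size.

Additional sample means do improve the guarantee. Each one lowers the exponent of $W$, although no fixed number removes it. It remains open whether Theorem 3.7 holds with a deterministic reduction and polynomially conditioned covariance matrices.

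## Appendix A. Proof of Lemma 3.4

Put

$$T_l=B\omega^l,\qquad G=4s\cdot s!,\qquad\Lambda=20(n+1),\qquad\delta=\frac1{sG\Lambda^{25}},\qquad\tau_l=\frac1{GT_l}.$$

Let $\delta'=Gs^2\delta^2$, and note that $s\delta+2\delta'\le1/20$. We assume $\Phi\le\delta^2/T_{s-1}$ and derive a contradiction. This proves the lemma with $\kappa=s^2G^240^{50}$.

By (3.1), for $1\le l\le s-1$, every $i$ and every row $e$,

$$\|p_l\|^2\le\frac{\delta^2}{T_{l-1}},\qquad\|u_i-h\|^2\le\frac{\delta^2}{T_{s-2}},\qquad\Big\|b_ep_{s-1}+\sum_iA_{ei}(u_i-h)\Big\|^2\le\frac{\delta^2}{T_{s-1}}.\tag{A.1}$$

**Step 1: the weight on each $D_l$.** We have $h=p_1+\dots+p_{s-1}-(s-1)p_0$. For $0\le l\le s-2$, write

$$u_i=\big[p_1+\dots+p_l-(s-1)p_0\big]+\big[p_{l+1}+\dots+p_{s-1}+(u_i-h)\big].$$

The first bracket is supported in $D_l$ and sums to $l+1-s$. By (A.1), the second has norm at most $s\delta/\sqrt{T_l}$. Cauchy–Schwarz gives

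$$|u_i(D_l)-(l+1-s)|\le s\delta.\tag{A.2}$$

Outside $D_l$, the function $u_i$ equals the second bracket. Hence

$$\sum_{z\notin D_l,\ |u_i(z)|>\tau_l}|u_i(z)|\le\frac{s^2\delta^2}{\tau_lT_l}=\delta'.\tag{A.3}$$

**Step 2: separated values.** We claim that $u_i$ takes values $y_0,\dots,y_{s-2}$ with

$$|y_l|\ge\frac1{2T_l}\quad(l\ge0),\qquad|y_l|\le\tau_{l-1}\quad(l\ge1).$$

For $l=0$, this follows from $|u_i(D_0)|\ge1/2$ and $|D_0|\le T_0$.

For $l\ge1$, (A.2) gives $u_i(D_l\setminus D_{l-1})\ge1-2s\delta$. Remove the inputs where $|u_i|>\tau_{l-1}$. By (A.3), the remaining values sum to at least $1/2$. There are at most $T_l$ of them, so one is at least $1/(2T_l)$.

**Step 3: only one smaller value.** Suppose that $u_i$ takes two distinct nonzero values $y_{s-1},y_s$ of modulus at most $\tau_{s-2}$. Since $u_i$ combines $s$ indicators, there are $d\in\mathbb R^s$ and $\chi_0,\dots,\chi_s\in\{0,1\}^s$ with $y_l=d^T\chi_l$.

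By Cramer's rule, there is a nontrivial integer relation $\sum_lk_l\chi_l=0$ with $|k_l|\le s!$. Let $l$ be the first index with $k_l\ne0$. The vectors $\chi_{s-1}$ and $\chi_s$ are distinct nonzero Boolean vectors, so they are linearly independent. Therefore $l\le s-2$.

Every value after $y_l$ has modulus at most $\tau_l$. The relation $\sum_jk_jy_j=0$ then gives

$$\frac1{2T_l}\le|k_ly_l|\le s\cdot s!\,\tau_l=\frac1{4T_l},$$

which is false. Thus $u_i$ is constant on

$$E_i=\{z\notin D_{s-2}:0<|u_i(z)|\le\tau_{s-2}\}.$$

For every $D\supseteq D_{s-2}$, (A.3) gives $|u_i(\Omega\setminus D)-u_i(E_i\setminus D)|\le\delta'$. Taking $D=D_{s-2}$ and using (A.2) with $u_i(\Omega)=0$, we find $|u_i(E_i)-1|\le s\delta+\delta'$. In particular $E_i$ is nonempty, and

$$\Big|u_i(\Omega\setminus D)-\frac{|E_i\setminus D|}{|E_i|}\Big|\le s\delta+2\delta'\le\frac1{20}\qquad\text{for all }D\supseteq D_{s-2}.\tag{A.4}$$

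**Step 4: a Boolean assignment.** Consider the 50 disjoint intervals

$$(T_{s-1}\Lambda^j,\ T_{s-1}\Lambda^{j+1}],\qquad0\le j\le49.$$

An interval *spoils* an equation if it contains $|E_i|$ for some variable $i$ of that equation. Each equation is spoiled by at most five intervals. Some interval $(\sigma,\Lambda\sigma]$ therefore spoils at most $m/10$ equations.

Set $x_i=0$ if $|E_i|\le\sigma$ and $x_i=1$ otherwise. Let

$$D=D_{s-1}\cup\bigcup_{i:\,x_i=0}E_i,\qquad\text{so that}\qquad|D|\le(n+1)\sigma\le\Lambda^{50}T_{s-1}.$$

The fraction $|E_i\setminus D|/|E_i|$ is zero if $x_i=0$, and it is at least $19/20$ if $|E_i|>\Lambda\sigma$. By (A.4), every variable of an unspoiled equation satisfies $|u_i(\Omega\setminus D)-x_i|\le1/10$.

Now sum the last function in (A.1) over $D$. We have $p_{s-1}(D)=1$, $h(D)=0$ and $u_i(D)=-u_i(\Omega\setminus D)$. Cauchy–Schwarz gives

$$\Big|b_e-\sum_iA_{ei}u_i(\Omega\setminus D)\Big|\le\delta\Lambda^{25}\le\frac14.$$

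For an unspoiled equation, the integer $b_e-(Ax)_e$ thus has modulus at most $1/4+5/10$, so it is zero. The vector $x$ violates at most $m/10$ equations, a contradiction. ∎

## Appendix B. Proof of Lemma 3.6

We use the following result [4, Theorem 1.1(a) and §4]. For every fixed integer $g>1$, a randomized polynomial-time reduction maps a formula to a rational subspace $V\subseteq\mathbb R^d$ and an integer $d_0\ge1$. With probability $1-o(1)$:

- if the formula is satisfiable, some nonzero $c\in V$ has $\|c\|_0\le d_0$;
- otherwise, every nonzero $c\in V$ has $\|c\|_0\ge gd_0$.

Fix a large $g\ge30$. By appending zero coordinates, assume that $d$ is a large power of two with $d\ge\max(n,d_0)$.

We enlarge the gap in two stages. The first uses random subsampling in the spirit of [3], together with the Kikuchi-graph method for finding short dependencies [12, 14]. The second combines self-composition [2] with unique-neighbor expansion [18]. Auxiliary notation is local to this appendix.

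### B.1. A polynomial gap

Let $q=d^{6g}$ and $U=q^2/d^2$. Choose a dyadic $\pi\in(0,1)$, of polynomial bit length, with $1/d\le\pi^{d_0}\le2/d$. For each $j\in[U]$, independently draw

- four independent uniform labels $f_1(j),\dots,f_4(j)\in[q]$;
- a mask $S_j\subseteq[d]$ that contains each coordinate independently with probability $\pi$.

Let $V_1$ consist of the tuples $(y_j)_{j\in[U]}$ such that

$$y_j\in V,\qquad\operatorname{supp}y_j\subseteq S_j,\qquad\sum_{j:\,f_i(j)=\alpha}y_j=0\quad(i\in[4],\ \alpha\in[q]).$$

Its ambient dimension is $d_1=Ud=d^{12g-1}$. We show that, with probability $1-o(1)$, the least support size of a nonzero vector in $V_1$ is at most $d^6$ in the satisfiable case and exceeds $d^g$ otherwise.

**Case 1: satisfiable.** Let $J=\{j:\operatorname{supp}c\subseteq S_j\}$. By Chebyshev's inequality, $|J|\ge q^2/(2d^3)$ with probability $1-o(1)$. Put $\ell=d^4$ and

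$$\phi_j=(e_{f_1(j)},e_{f_2(j)},-e_{f_3(j)},-e_{f_4(j)})\in\mathbb Z^{4q}.$$

Form a bipartite multigraph. Its two sides are the vectors in $(\{0,1\}^q)^4$ whose four parts have weights $(\ell,\ell,\ell+1,\ell+1)$ and $(\ell+1,\ell+1,\ell,\ell)$, respectively. For $j\in J$, join $x$ to $x+\phi_j$ by an edge of color $j$ whenever both are vertices.

Each color is a matching with $\binom{q-1}\ell^4$ edges. The ratio of edges to vertices is

$$\frac{|J|}2\Big(\frac{q-\ell}q\Big)^2\Big(\frac{\ell+1}q\Big)^2\ge\frac{d^5}{16}.$$

Let $r=7\ell\log_2q$. For large $d$ we have $3r\le d^5/16$, so some nonempty subgraph has minimum degree at least $3r$.

From any vertex of this subgraph, there are at least $(2r)^r$ walks of length $r$ with distinct colors. A walk is determined by its color sequence, so at least $(2r)^r/r!\ge2^r$ color sets occur. This exceeds the number of vertices, which is at most $2q^{4\ell+2}$. Two walks with different color sets therefore have the same endpoint.

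Subtracting their displacements gives $\sum_{j\in J}z_j\phi_j=0$ with $0<\|z\|_0\le2r\le d^5$. Setting $y_j=z_jc$ on $J$, and zero elsewhere, gives a nonzero vector of $V_1$ with at most $d^6$ nonzero entries.

**Case 2: unsatisfiable.** Suppose that a vector of $V_1$ has $u$ nonzero blocks $y_j$, where $1\le u\le d^g$. For each $i\in[4]$, partition these blocks according to $f_i$. No class is a singleton.

Join two blocks if they form a class of size two in some partition. Within a connected component, the $y_j$ agree up to sign. The masks of a component therefore share at least $gd_0$ coordinates. For $v$ given masks, this event has probability at most

$$p(v)=\min\{1,\ 2^d(2/d)^{gv}\}.$$

We bound the expected number of such configurations. Fix $u$ blocks and four partitions without singletons. Let $\mu$ count the pairs $(j,i)$ for which block $j$ lies in a class of size at least three in partition $i$. The probability that the labels are constant on all classes is at most

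$$q^{-(4u-\mu)/2}\,q^{-2\mu/3}=q^{-2u}d^{-g\mu}.$$

Once the classes of size two are fixed, the larger classes can be chosen in at most $u^\mu\le d^{g\mu}$ ways. This cancels the last factor.

The classes of size two are specified by the components and by four partial matchings in each component. A set of size $v$ has at most $2^vv^{v/2}$ partial matchings. Also $\binom Uuq^{-2u}\le d^{-2u}/u!$. By the exponential formula for set partitions, the expected number of configurations is at most

$$\exp\Big(\sum_{v=1}^{d^g}\frac{d^{-2v}\,16^vv^{2v}\,p(v)}{v!}\Big)-1\le\exp\Big(\sum_{v=1}^{d^g}\Big(\frac{16ev}{d^2}\Big)^vp(v)\Big)-1.$$

A term with $v\le d$ is at most $(16e/d)^v$. For $v>d$ we have $p(v)\le(2(2/d)^g)^v$, so the term is at most $(32e\,2^g/d^2)^v$. The expectation is $o(1)$, as required.

### B.2. A nearly linear gap

Let $\Gamma=d^{(g-1)^2}$ and $K=\Gamma/d_1^2$. Draw a uniform $t_0\in[d]^{d_1}$ and a uniform map $\psi:[\Gamma]\times[d_1]\to[\Gamma]$.

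The vector $y$ has $g$ layers of $\Gamma$ blocks $y^{i,\alpha}\in\mathbb R^{d_1}$. After clearing denominators, let $Hy=0$ express the conditions

$$y^{i,\alpha}\in V_1,\qquad t_0^Ty^{i+1,\beta}=\sum_{(\alpha,j):\,\psi(\alpha,j)=\beta}y^{i,\alpha}_j\quad(i<g).$$

Define $t$ by $t^Ty=t_0^Ty^{1,1}$. We have $L=g\Gamma d_1$, and we set $k=gd^{6g}$. Since $\log_dL$ and $\log_dK$ are both $g^2+O(g)$, the required inequalities hold for large $g$.

**Case 1: satisfiable.** Let $c_1\in V_1$ be the sparse vector found above. With probability at least $1-1/d$, we have $t_0^Tc_1\ne0$. Rescale so that $t_0^Tc_1=1$.

Set $y^{1,1}=c_1$ and the rest of the first layer to zero. Fill each later block with the multiple of $c_1$ that its constraint requires. Layer $i$ has at most $d^{6i}$ nonzero entries, so $\|y\|_0\le k$.

**Case 2: unsatisfiable.** Fix $T\subseteq[\Gamma]$ with $1\le u=|T|\le K$, and reveal $\psi$ on $T\times[d_1]$ one value at a time. Each value repeats an earlier one with conditional probability at most $ud_1/\Gamma\le1/d_1$. The probability of at least $du$ repeats is at most

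$$\binom{ud_1}{du}d_1^{-du}\le(e/d)^{du}.$$

The sum over all $T$ is at most $\sum_{u\ge1}(\Gamma(e/d)^d)^u=o(1)$. We may therefore assume that, for every such $T$, at most $2d|T|$ elements of $T\times[d_1]$ share their image with another element of that set.

Suppose now that $Hy=0$, $t^Ty\ne0$ and $\|y\|_0\le K$. A layer with $u\ge1$ nonzero blocks has at least $d^gu$ nonzero entries. At least $(d^g-2d)u\ge d^{g-1}u$ of them are the only nonzero entry with their image under $\psi$. Each of these forces a different nonzero block in the next layer.

The first layer is nonzero, so the last has at least $d^{(g-1)^2}=\Gamma>K$ nonzero blocks. This is a contradiction. ∎

## Appendix C. Proof of Theorem 3.7

Assume $\varepsilon<1$. Apply Proposition 3.1 to a formula. Then apply Lemma 3.6 to the same formula and the resulting $n$, with parameter $\varepsilon'=\varepsilon/60$, and condition on its success. Put

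$$\omega=\lfloor L^{(a-1)/s}\rfloor,\qquad W=K\omega^s,\qquad C=1+(s-1)k+n.$$

Define $Q$, $P_j$ and $X_i$ as in Definition 3.2, using this $W$ for $\operatorname{Var}[\eta_0]$ and for the cost of $X_i$.

Let the integer $\Delta\ge1$ bound the moduli of all minors of the matrix formed by $H$ and the row $t^T$. Hadamard's inequality supplies such a bound with polynomially many bits. Let the integer $\sigma\ge1$ bound the standard deviations of the $P_j$, and set $\lambda=2s\sigma W\Delta L$.

Replace each $P_j$ by the $L$ models

$$P_{j,r}=t_rP_j+\lambda H_r^T\zeta^{(j)}+\lambda^{-1}\zeta'_{j,r},\qquad r\in[L],$$

each of cost $1/(K\omega^j)$. Here $H_r$ is column $r$ of $H$, and the new variables are independent standard Gaussians. The covariance matrix is rational and positive definite. We have $M=n+(s-1)L\in[L,sL]$ and $W\le L^a\le M^a$.

**Case 1: satisfiable.** Choose a solution of $Hy=0$, $t^Ty=1$ with the smallest support. Cramer's rule bounds its entries by $\Delta$. Thus $\sum_ry_rP_{j,r}$ uses at most $k$ models, and it equals $P_j$ plus independent noise of variance at most $1/W$.

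Substitute these combinations for the $P_j$ in the estimator of Lemma 3.3. Take $N_0=1$ and $N_j=K\omega^j$ for $j\ge1$. The estimator has order $s$, is ACV-MF when $s=2$, and costs at most $C$. Moreover,

$$\operatorname{Var}[Q-Y_1]\le2/W,\qquad\operatorname{Var}[Q-Y_j]=O(n\omega^{j-1-s})\quad(2\le j\le s).$$

By Lemma 2.3, its variance is $O(n/W)$.

**Case 2: unsatisfiable.** On any set of at most $K$ columns, $t^T$ lies in the row space of $H$. By Cramer's rule, it is a combination of at most $L$ rows with coefficients of modulus at most $\Delta$. Hence

$$|t^Ty|\le\Delta L\,|Hy|\qquad\text{whenever }\|y\|_0\le K.\tag{C.1}$$

Take any estimator of order $s$ with cost at most $C$ and variance $\mathcal V$. Let $v_0$ and $u_i$ be its weights for $Q$ and $X_i$. Let $y_j(z)\in\mathbb R^L$ be its weights for group $j$ at input $z$, and put $v_j(z)=t^Ty_j(z)$. Then

$$\mathcal V\ge\Phi(v,u)+\lambda^2\sum_{j,z}|Hy_j(z)|^2.\tag{C.2}$$

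Let $D_l$ contain the inputs where $v_0\ne0$ or where $\|y_j\|_0>K$ for some $j\le l$. Each such input costs at least $\omega^{-l}$, so $|D_l|\le C\omega^l$.

For $j\ge1$, let $f_j$ be the restriction of $v_j$ to $\Omega\setminus D_j$. By (C.1) and (C.2), $\|f_j\|\le\Delta L\sqrt{\mathcal V}/\lambda$. Its support has at most $CW$ elements.

Add a set $Z$ of $C$ new inputs, and define

$$v'_0=v_0,\qquad v'_j=v_j-f_j+\frac{f_j(\Omega)}C\mathbf 1_Z\quad(j\ge1).$$

Each $v'_j$ has the same sum as $v_j$ and is supported in $D_j\cup Z$. Also

$$\|v'_j-v_j\|\le\sqrt{1+W}\,\|f_j\|\le\frac{\sqrt{\mathcal V}}{s\sigma}.$$

The triangle inequality for standard deviations gives $\Phi(v',u)\le4\mathcal V$. Lemma 3.4 applies to the sets $D_l\cup Z$ with $B=2C$, and yields

$$\mathcal V\ge\frac{\omega^{1-s}}{8\kappa n^{50}C}.$$

The quotient of the bounds in the two cases is

$$\Omega\Big(\frac{K\omega}{n^{51}C}\Big)=\Omega\big(L^{1+(a-1)/s-53\varepsilon'}\big).$$

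For large instances, this exceeds $M^{1+(a-1)/s-\varepsilon}$. An algorithm with the latter ratio would therefore decide satisfiability with bounded error in polynomial time. ∎
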